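\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
\large
A half-life rule for optimal dose timing\\ in a reaction-diffusion model of anti-tumor therapy \par \bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The timing of a given number of drug doses is optimized for a tumor that consists of several cell species in a heterogeneous tissue. Transitions between species are symmetric, the drug is eliminated at a first-order rate, and its concentration is bounded from above. For kill rates that are nondecreasing and concave in the concentration, equal intervals are proved to minimize the growth rate whenever the mean interval is at most one half-life of the drug. This condition does not depend on the domain, the coefficients or the number of species. An example with three species shows that some bound on the interval is necessary. None is needed for two species with proportional diffusion, spatially constant reaction rates and ordered sensitivities. Hill-type responses, a prescribed drug exposure and a nonlinear competition term are also treated.
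\end{abstract}

\section{Introduction}

Kovtanyuk, Kuttler, Koshel and Chebotarev \cite{KKKC} couple a diffusion equation for tumor cells with the equation $s'+M_0s=u$ for the drug concentration, which has to stay in a window $[s_-,s_+]$. They prove that an optimal control exists and approximate it by a penalty method. As the next step they name models with several species and a nonlinear reaction term. In their model the drug only multiplies the solution by a scalar factor. Once the response depends on the species or on the position, each dose also changes the composition of the tumor, and hence the effect of all later doses. It is then unclear whether the usual practice of giving doses at equal intervals is optimal.

For a homogeneous population, optimal concentration profiles were found by Katriel \cite{Kat}. For heterogeneous populations, two general comparisons are known. The growth rate does not increase when the reaction coefficient is averaged in time \cite{HSV} (see also \cite{King}). Nor does it increase when a fixed periodic coefficient is run faster. This was proved for scalar equations in \cite{LLPZ} and for symmetric systems in \cite{Liu}. Neither result compares two regimens with the same number of doses. The opposite problem, maximizing growth by rearrangement in time, is studied in \cite{BMN}.

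For instantaneous interventions in a symmetrizable linear system, Patel and De Leenheer \cite{PD} analyze the choice of the period and ask whether bursts can be more efficient than even spacing. A trace inequality of Carlen and Lieb \cite[Theorem 2.7]{CL} can be read as a comparison of this kind for two instantaneous doses. With gradual elimination, the concentration is not symmetric in time and the propagators between doses are not self-adjoint. As we shall see, this affects the answer.

In this paper we minimize the growth rate over all regimens with $N$ doses in time $T$ that respect the window. We assume symmetric transitions and kill rates that are nondecreasing and concave in $s^\gamma$ for some $\gamma\geq1$. The main result (Theorem 1) states that equal intervals are globally optimal if
\[
\gamma M_0T/N\leq\ln2.
\]
For $\gamma=1$ this holds automatically when a regimen fits into a window with $s_+\leq2s_-$, such as the window $[0.4,\,0.8]$ of \cite{KKKC}. Theorem 2 removes the restrictions on the interval and on concavity for a two-species version of the model of \cite{KKKC} with ordered sensitivities. Theorem 3 treats a prescribed exposure, and Theorem 4 gives consequences for the tumor size and for a nonlinear model. Theorem 5 shows that, for three species and long intervals, uneven spacing can be strictly better.

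\section{Formalization of the optimal control problem}

Let $\Omega$ be a bounded Lipschitz domain with boundary $\Gamma$. The densities $y=(y_1,\dots,y_n)$ of the species and the drug concentration $s$ satisfy
\begin{equation}\label{pde}
y_j'-\nabla\cdot(k_j\nabla y_j)=\sum_{l=1}^n b_{jl}y_l+d_j(x,s)y_j,\quad y|_\Gamma=0,\quad y(0)=y_0;
\end{equation}
\begin{equation}\label{pk}
s'+M_0s=\sum_{i=0}^{N-1}u_i\delta_{t_i},\qquad s(0-)=0.
\end{equation}
Here $M_0>0$, and the half-life of the drug is $\ln 2/M_0$. A \emph{regimen} consists of times $0=t_0<\dots<t_N=T$ and doses $u_0>0$, $u_i\geq0$. We identify it with its concentration $s$ and put $\tau_i=t_{i+1}-t_i$.

The following conditions will be used:
\vskip 0.2cm
\noindent $(i)$\; $k_j,b_{jl}\in L^\infty(\Omega)$,\; $k_j\geq k_0>0$,\; $b_{jl}=b_{lj}\geq0$ for $j\neq l$;
\vskip 0.2cm
\noindent $(ii)$\; $d_j$ is bounded and measurable on $\Omega\times[0,s_+]$, nonincreasing in $s$, and Lipschitz in $s$ uniformly in $x$;
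\vskip 0.2cm
\noindent $(iii)$\; for some $\gamma\geq1$, all $d_j(x,s)$ are convex functions of $s^\gamma$.
\vskip 0.2cm

Rates in detailed balance, $b_{jl}\pi_l=b_{lj}\pi_j$ with constants $\pi_j>0$, become symmetric after $y_j$ is divided by $\sqrt{\pi_j}$. Linear kill rates satisfy $(iii)$ with $\gamma=1$. A Hill response $d_j=\alpha_j(x)-\beta_j(x)s^\gamma/(\sigma_j^\gamma+s^\gamma)$, $\beta_j\geq0$, satisfies it with $\gamma$ equal to the Hill coefficient.

Let $H=L^2(\Omega)^n$, with norm $\|\cdot\|$. Let $A$ be the self-adjoint operator of the form $\sum_j(k_j\nabla y_j,\nabla z_j)-\sum_{j,l}(b_{jl}y_l,z_j)$ on $H^1_0(\Omega)^n$. After moving a constant from $b_{jj}$ to $d_j$, we may assume that its least eigenvalue is $0$. The operators $e^{-tA}$, $t>0$, and the propagator $U_s\colon y_0\mapsto y(T)$ are compact and preserve positivity. The spectral radius is denoted by $r$.

\vskip 0.2cm
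\textbf{Problem ($P$)} Given $T$, $N$ and $0\leq s_-<s_+$, minimize the growth rate
\[
J(s)=\frac1T\ln r(U_s)
\]
over the \emph{admissible} regimens, that is, those with $s_-\leq s\leq s_+$ on $(0,T)$.
\vskip 0.2cm

This objective replaces the quadratic functional of \cite{KKKC}. Its relation to $\|y(T)\|$ is given in Section 7.

The \emph{regular regimen} $s_*$ has $t_i=i\tau$ with $\tau=T/N$, the loading dose $u_0=s_+$, and equal later doses $s_+(1-e^{-M_0\tau})$. The number $\Lambda_*(\tau)=J(s_*)$ does not depend on $N$. Every admissible regimen satisfies $s_+e^{-M_0\tau_i}\geq s_-$. Hence, if one exists, then $s_+e^{-M_0\tau}\geq s_-$ and $s_*$ is admissible.

By $(ii)$ and the comparison principle, raising $s$ does not increase $J$. In Problem ($P$) it therefore suffices to consider
\begin{equation}\label{top}
s(t)=s_+e^{-M_0(t-t_i)},\qquad t_i\leq t<t_{i+1}.
\end{equation}

\section{Estimates for the controlled system}

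We first reduce the problem to matrices.

\begin{lemma}
Let conditions (i),\,(ii) hold. There is a sequence of finite systems
\begin{equation}\label{ode}
y'=\big(B+\diag d(s)\big)y
\end{equation}
with the following properties. Each $B$ is symmetric with positive off-diagonal entries. Each component of $d(s)$ is the average of some $d_j(\cdot,s)$ over a subset of $\Omega$. For every measurable $s\colon(0,T)\to[0,s_+]$, the spectral radii of the propagators of \eqref{ode} tend to $r(U_s)$.
\end{lemma}
\begin{proof}
Let $\Pi_m$ average each component over the cells of a finite partition of $\Omega$. Since $e^{-A/m}$ is compact, the partitions can be chosen so that $\|\Pi_me^{-A/m}\Pi_m-e^{-A/m}\|\leq m^{-2}$. Put $B_m=m(\Pi_me^{-A/m}\Pi_m-I)$. On $\Pi_mH$, in the basis of normalized indicators, this is a symmetric matrix with nonnegative off-diagonal entries. On the orthogonal complement it equals $-mI$.

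For $t>0$ we have $\exp(tm(e^{-z/m}-1))\to e^{-tz}$ uniformly in $z\geq0$. Hence the contractions $e^{tB_m}\Pi_m$ tend to $e^{-tA}$ in norm. Replacing $e^{-tA}$ by $e^{tB_m}\Pi_m$ in the Dyson series for $U_s$ gives the propagator of \eqref{ode} on $\Pi_mH$, extended by zero. By dominated convergence it tends to $U_s$ in norm. This remains true if a symmetric matrix with positive entries and norm at most $1/m$ is added to $B_m$. Finally, the spectral radius is norm continuous at every compact operator \cite{New}.
\end{proof}

Averaging preserves $(ii)$ and $(iii)$. So it is enough to prove non-strict inequalities between values of $J$ for \eqref{ode}.

Fix such a matrix $B$ and a Lipschitz vector function $a$ on $[0,\tau]$. By the Perron--Frobenius theorem there are a number $\Lambda$ and positive solutions of
\[
f'=(B+\diag a)f,\qquad g'=-(B+\diag a)g
\]
with $f(\tau)=e^{\Lambda\tau}f(0)$, $g(\tau)=e^{-\Lambda\tau}g(0)$ and $f\cdot g\equiv1$. Define
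\[
\rho_j=f_jg_j,\qquad c_{jl}=B_{jl}\sqrt{\rho_j\rho_l},\qquad p_{jl}=\ln\frac{g_jf_l}{\sqrt{\rho_j\rho_l}}=-p_{lj},
\]
\[
E=g\cdot(B+\diag a)f,\qquad K=\frac12\sum_{j,l}c_{jl}\,p_{jl}\sinh p_{jl}\geq0.
\]
Then $\rho$ is a probability vector, $\rho(0)=\rho(\tau)$, and
\begin{equation}\label{id}
\rho_j'=2\sum_lc_{jl}\sinh p_{jl},\quad E=\sum_{j,l}c_{jl}\cosh p_{jl}+\rho\cdot a,\quad E'=\rho\cdot a'.
\end{equation}

The next lemma estimates the growth under any other regimen by running through the closed curve $\rho$ with a different clock $\theta(t)$. Testing $\ln y$ against a probability vector goes back to Donsker and Varadhan \cite{DV}. The variables $\sqrt{fg}$ and $\ln(f/g)$ are those of the variational formulas in \cite{Nad,BMN}.

\begin{lemma}
Let $y>0$ solve $y'=(B+\diag\tilde a(t))y$ with bounded $\tilde a$. Let $\theta(t)\in[0,\tau]$ be piecewise linear, and put
\[
S(t)=\sum_j\rho_j(\theta(t))\ln\frac{y_j(t)}{\sqrt{\rho_j(\theta(t))}}.
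\]
Then, almost everywhere,
\begin{equation}\label{basic}
S'\geq E(\theta)-(1+\theta'^2)K(\theta)+\rho(\theta)\cdot\big(\tilde a(t)-a(\theta)\big).
\end{equation}
Moreover,
\begin{equation}\label{action}
\Lambda\tau=\int_0^\tau(E-2K)\,d\theta.
\end{equation}
\end{lemma}
\begin{proof}
Put $z_j=\ln(y_j/\sqrt{\rho_j(\theta)})$ and $z_{jl}=z_l-z_j$. By \eqref{id} and the symmetry of $c_{jl}$,
\[
S'=\sum_{j,l}c_{jl}\big(\cosh z_{jl}-\theta'z_{jl}\sinh p_{jl}\big)+\rho(\theta)\cdot\tilde a(t).
\]
Since $\cosh z$ is a convex function of $z^2$, and $z^2-2\theta'pz\geq-\theta'^2p^2$,
\begin{align*}
\cosh z-\theta'z\sinh p&\geq\cosh p+\frac{\sinh p}{2p}\,(z^2-p^2-2\theta'pz)\\
&\geq\cosh p-\frac{1+\theta'^2}2\,p\sinh p.
\end{align*}
For the diagonal terms, $z=p=0$ and equality holds. Summation gives \eqref{basic}. If $y=f$ and $\theta=t$, then $z_{jl}=p_{jl}$ and equality holds in all terms. Integration then gives \eqref{action}.
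\end{proof}

The function $S$ depends on $\theta$ only through $\rho(\theta)$. It is therefore continuous at a jump of $\theta$ between two points with the same value of $\rho$, for example from $\tau$ to $0$.

\section{Solution of the optimal control problem}

In this section $\mu=\ln2$ and $\varphi(z)=(2^z-1)/\mu$. The main step is the choice of a clock for an interval of arbitrary length.

\begin{lemma}
Let $v,K\geq0$ be integrable on $(0,1)$, and put
\[
L(t,\theta,c)=\int_\theta^1v+(1+c^2)K(\theta)+\varphi(\theta-t)v(\theta),\qquad
\kappa=\int_0^1(\theta v+2K)\,d\theta.
\]
Suppose that
\begin{equation}\label{rest}
\int_0^1L(t,\theta,0)\,dt\geq\kappa\quad\text{for almost every }\theta.
\end{equation}
Then for every $\lambda>0$ there is a continuous piecewise linear function $\theta\colon[0,\lambda]\to[0,1]$ with nonzero slopes such that $\theta(0)=0$, $\theta(\lambda)\in\{0,1\}$, and
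\[
\int_0^\lambda L(t,\theta,\theta')\,dt\leq\kappa.
\]
\end{lemma}
\begin{proof}
Define
\[
R(\theta)=\int_0^1\varphi(\theta-t)\,dt=\frac1\mu\Big(\frac{2^\theta}{2\mu}-1\Big),\qquad
\zeta(z)=\frac{\varphi(z)-z}{z^2}.
\]
The function $R$ is convex and increasing, and $\zeta(z)=\mu\int_0^1(1-u)2^{zu}du$ is increasing. We shall use the values
\begin{equation}\label{num}
\begin{gathered}
R(1/6)<-1/4,\qquad R(2/5)<0,\qquad R(1)<0.64,\\
\zeta(1/2)<0.4,\qquad\zeta(1)<0.45.
\end{gathered}
\end{equation}
Let $w$ be a bounded probability density on $(0,1)$ and $W(\theta)=\int_0^\theta w$. Integrating \eqref{rest} against $w$ gives
\begin{equation}\label{X}
X[w]:=\int_0^1\big[(w-2)K+(W-\theta+wR)v\big]d\theta\geq0.
\end{equation}

For $0<h<\min(1,\lambda)$, consider the clock that equals $t$ on $[0,h]$ and then runs linearly to $\theta(\lambda)=1$. Denote by $C_h$ the integral of $L$ along it. On the second piece $t=\theta+\xi$, where $\xi=\eta(\theta-h)$ and $\eta=(\lambda-1)/(1-h)>-1$. A change of variable and Fubini's theorem give
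\begin{equation}\label{Ch}
C_h-\kappa=\int_h^1\Big[\frac{\eta^2}{1+\eta}\,K+\big(\xi+(1+\eta)\varphi(-\xi)\big)v\Big]d\theta.
\end{equation}
The coefficient of $v$ here is convex in $\theta$ and vanishes at $\theta=h$.

\emph{Case 1: $\lambda\geq13/18$.} Take $h=1/6$. Let $w=2$ on $(0,h)$ and $w=4/5$ on $(h,1)$. By \eqref{X}, it suffices to show that
\begin{equation}\label{comb}
C_h-\kappa+\frac56\,\frac{\eta^2}{1+\eta}\,X[w]\leq0.
\end{equation}
The terms with $K$ cancel. The coefficient of $v$ is nonpositive on $(0,h)$, where $\theta+2R<0$. On $[h,1]$ it is convex, and it is nonpositive at $h$ because $\frac16+\frac45R(\frac16)<0$. At $\theta=1$ it equals
\[
\frac{\eta^2}{1+\eta}\Big(\frac23R(1)-I\Big),\qquad I=z-z^2\zeta(1-\lambda),\quad z=\lambda-\frac16.
\]
Since $\frac23R(1)<0.43$, it remains to check that $I\geq0.43$.

If $\lambda\leq1$, then $5/9\leq z\leq5/6$ and $I\geq z-0.4z^2\geq35/81>0.43$. If $\lambda>1$, put $x=\mu(\lambda-1)$ and $m=5\mu/6\in(0.57,\,0.58)$, so that $\mu z=m+x$. The bound $e^{-x}\leq(1+x+x^2/2)^{-1}$ gives $\zeta(1-\lambda)\leq\mu(1+x)/(2+2x+x^2)$. Hence
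\[
\mu I\geq\frac{m(2-m)+(2-m^2)x+(1-m)x^2}{2+2x+x^2}\geq0.4,
\]
and $I>0.57$. This proves \eqref{comb}.

\emph{Case 2: $\lambda<13/18$.} Take $h=\lambda/2$. Let $w=0$ on $(0,h)$ and $w=1/(1-h)$ on $(h,1)$. We also use the clock $\theta=\min(t,\lambda-t)$, which turns back at $h$. Denote its integral by $C_-$. Along this clock $\varphi(\theta-t)\leq0$, so
\[
C_--\kappa\leq\int_0^h(2K+\theta v)\,d\theta+\int_h^1\big(-2K+(\lambda-\theta)v\big)d\theta.
\]
Adding $X[w]$ removes the integral over $(0,h)$:
\[
C_--\kappa+X[w]\leq\int_h^1\Big[-\frac{3-4h}{1-h}\,K+\Big(\lambda-2\theta+\frac{\theta-h+R}{1-h}\Big)v\Big]d\theta.
\]
In \eqref{Ch} we now have $1+\eta=h/(1-h)$ and $\eta^2/(1+\eta)=(1-\lambda)^2/(h(1-h))$. Multiply \eqref{Ch} by $\omega=h(3-4h)/(1-\lambda)^2>0$ and add it to the last inequality. The terms with $K$ cancel again. The coefficient of $v$ is convex on $[h,1]$ and equals $R(h)/(1-h)<0$ at $h$. Its value at $1$, multiplied by $1-h$, is
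\[
R(1)-1+2h^2+h^2(3-4h)\zeta(1-\lambda)<-0.36+0.261+0.203\cdot0.45<0.
\]
Here we used \eqref{num}, the bound $h<13/36$, and the monotonicity of $h^2(3-4h)$ on $[0,1/2]$. Consequently $(C_--\kappa)+\omega(C_h-\kappa)\leq-X[w]\leq0$, and one of the two clocks has the required property.
\end{proof}

\begin{theorem}
Let conditions (i)--(iii) hold, and let $\tau=T/N$ satisfy
\begin{equation}\label{half}
\gamma M_0\tau\leq\ln2.
\end{equation}
Then $J(s)\geq J(s_*)$ for every regimen with $N$ doses and $s\leq s_+$. In particular, $s_*$ solves Problem ($P$) whenever an admissible regimen exists. If all $d_j+\varepsilon s^\gamma$ are nonincreasing in $s$ for some $\varepsilon>0$, the solution is unique.
\end{theorem}
\begin{proof}
By Lemma 1 and \eqref{top}, we may consider \eqref{ode} with the reaction vector $a(t-t_i)$ on $[t_i,t_{i+1})$, where $a(t)=d(s_+e^{-M_0t})$. Rescale time so that $\tau=1$. Apply the construction of Section 3 to $a$. Then $\Lambda=J(s_*)$.

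By \eqref{half}, $e^{-\gamma M_0t}$ is a concave function of $2^{-t}$. By $(ii)$ and $(iii)$, each $a_j$ is then a convex function of $2^{-t}$. The tangent line inequality reads
\[
a_j(t)-a_j(\theta)\geq-\varphi(\theta-t)\,a_j'(\theta)
\]
for all $t\geq0$ and almost all $\theta$. Put $v=E'=\rho\cdot a'\geq0$. With $t$ counted from the latest dose, \eqref{basic} and \eqref{action} give
\begin{equation}\label{SL}
S'\geq E(1)-L(t,\theta,\theta'),\qquad\Lambda=E(1)-\kappa.
\end{equation}
First take $y=f$ and a constant clock. Then $S(1)-S(0)=\Lambda$, and \eqref{SL} yields \eqref{rest}. Thus Lemma 3 applies.

Now let $y>0$ be the solution for the given regimen with $y(T)=e^{TJ(s)}y(0)$. On $[t_i,t_{i+1}]$ use the clock of Lemma 3 with $\lambda=\tau_i$. At every $t_i$ we have $\rho(\theta)=\rho(0)$, so $S$ is continuous. Since $\sum\tau_i=T=N$,
\[
TJ(s)=S(T)-S(0)\geq\sum_{i=0}^{N-1}\big(\tau_iE(1)-\kappa\big)=T\Lambda.
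\]

For uniqueness, return to \eqref{pde} and apply the inequality just proved to $d_j+\varepsilon s^\gamma$. This gives
\[
J(s)-J(s_*)\geq\frac\varepsilon T\int_0^T(s_*^\gamma-s^\gamma)\,dt.
\]
By the strict concavity of $1-e^{-\gamma M_0t}$, the right-hand side is positive unless $s=s_*$.
\end{proof}

If $s_+^\gamma\leq2s_-^\gamma$, then \eqref{half} follows from the existence of an admissible regimen. For such windows Problem ($P$) is thus solved for all $T$, $N$ and $M_0$.

\section{Problem with two species}

Conditions $(iii)$ and \eqref{half} can be replaced by the following one:
\vskip 0.2cm
\noindent $(iv)$\; $n=2$, the ratio $k_2/k_1$ is constant, $b_{jl}$ and $d_j$ do not depend on $x$, $b_{12}>0$, and $d_1-d_2$ is nonincreasing in $s$.
\vskip 0.2cm
\noindent The last requirement says that the first species is the more sensitive one. Expansion in the eigenfunctions of $-\nabla\cdot(k_1\nabla)$ splits \eqref{pde} into $2\times2$ systems of the form \eqref{ode}. Their propagators decrease entrywise as the eigenvalue grows, so the first system determines $r(U_s)$.

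\begin{lemma}
Let $B$ be of size $2\times2$, and let $a\colon\mathbb R\to\mathbb R^2$ be Lipschitz with $q=a_1-a_2$ nondecreasing. In the notation of Section 3, put $\bar a(t)=\rho(0)\cdot a(t)+g(0)\cdot Bf(0)$. Then every positive solution of $y'=(B+\diag a)y$ on an interval $[\alpha,\beta]$ satisfies
\begin{equation}\label{two}
\sum_j\rho_j(0)\ln\frac{y_j(\beta)}{y_j(\alpha)}\geq\Lambda\tau+\int_\alpha^\beta\bar a\,dt-\int_0^\tau\bar a\,dt.
\end{equation}
\end{lemma}
\begin{proof}
Subtracting $\bar a$ from both components of $a$ changes both sides of \eqref{two} by the same amount. So let $\bar a=0$, and put $\chi=\rho_1-\rho_1(0)$. Then $E(0)=E(\tau)=0$ and $E'=q'\chi$. The right-hand side of \eqref{basic} becomes
\[
E(\theta)-(1+\theta'^2)K(\theta)+(q(t)-q(\theta))\chi(\theta).
\]
We call its integral the gain of the clock. We need a clock on $[\alpha,\beta]$ with gain at least $\Lambda\tau$, such that $\chi(\theta(t))$ is continuous and vanishes at both ends. If $\chi\equiv0$, then $E=K=0$ and a constant clock will do. Assume $\chi\not\equiv0$.

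\emph{Shape of $\chi$.} For $p=p_{12}$ we have $p(0)=p(\tau)$ and
\[
\chi'=2c_{12}\sinh p,\qquad p'=B_{22}-B_{11}-q+B_{12}\frac{\rho_1-\rho_2}{\sqrt{\rho_1\rho_2}}\cosh p.
\]
Suppose that $p<0$ between two of its zeros $\theta_1<\theta_2$. Then $\rho_1(\theta_2)<\rho_1(\theta_1)$, so $p'(\theta_2)<p'(\theta_1)\leq0$, which is impossible. Hence $\{p\geq0\}$ is an interval $[\theta_-,\theta_+]$. Since $\chi(0)=\chi(\tau)=0$ and $\chi\not\equiv0$, we have $0<\theta_-<\theta_+<\tau$. Thus $\chi$ decreases on $[0,\theta_-]$, is nondecreasing on $[\theta_-,\theta_+]$, and decreases on $[\theta_+,\tau]$. Also $K(\theta_\pm)=0$. Fix a zero $\theta_0\in(\theta_-,\theta_+)$ of $\chi$. Let $G_-$ and $G_+$ be the integrals of $E-2K$ over $(0,\theta_0)$ and $(\theta_0,\tau)$. Both are nonpositive because $E\leq0$, and their sum is $\Lambda\tau$.

\emph{Clocks on $[\theta_0,\beta]$.} For each $\beta\geq\theta_0$ we construct a clock from $\theta_0$ to $\tau$ with $\chi\geq0$ and gain at least $G_+$.

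If $\beta=\tau+\epsilon$ with $\epsilon\geq0$, run at unit speed and wait at $\theta_+$ for the time $\epsilon$. Using $E(\theta)=-\int_\theta^\tau q'\chi$ and Fubini's theorem, we find that the gain exceeds $G_+$ by at least
\[
\int_{\theta_+}^\tau q'(u)\Big[\int_{u-\epsilon}^u\chi(\max(\theta,\theta_+))\,d\theta-\epsilon\chi(u)\Big]du\geq0.
\]
If $\beta=\tau-\epsilon$ with $\epsilon>0$, the intermediate value theorem gives points $\theta_0\leq\theta_1\leq\theta_+\leq\theta_2\leq\tau$ with $\theta_2-\theta_1=\epsilon$ and $\chi(\theta_1)=\chi(\theta_2)$. Run at unit speed and jump from $\theta_1$ to $\theta_2$. The gain exceeds $G_+$ by at least
\[
\int_{\theta_1}^\tau q'(u)\Big[\min(u-\theta_1,\epsilon)\chi(u)-\int_{[u,u+\epsilon]\cap[\theta_2,\tau]}\chi\,d\theta\Big]du.
\]
This is nonnegative, since the inner set has length at most $\min(u-\theta_1,\epsilon)$ and $0\leq\chi\leq\chi(u)$ on it.

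Reversing time and changing the signs of $q$ and $\chi$ gives, for each $\alpha\leq\theta_0$, a clock on $[\alpha,\theta_0]$ with $\chi\leq0$ and gain at least $G_-$.

If $\alpha\leq\theta_0\leq\beta$, join the two clocks. If $\beta<\theta_0$, take the clock with $\chi\leq0$ of duration $\beta-\alpha$ and translate it to $[\alpha,\beta]$. The values of $q(t)$ do not increase under this translation, so the gain is still at least $G_-\geq\Lambda\tau$. The case $\alpha>\theta_0$ is symmetric.
\end{proof}

\begin{theorem}
Let conditions (i),\,(ii),\,(iv) hold. Then, for all $T$, $N$ and $M_0$, every regimen with $N$ doses and $s\leq s_+$ satisfies $J(s)\geq J(s_*)$.
\end{theorem}
\begin{proof}
Assume \eqref{top} and put $a(t)=d(s_+e^{-M_0\max(t,0)})$. Apply \eqref{two} with $[\alpha,\beta]=[0,\tau_i]$ to the pieces of the positive solution with $y(T)=e^{TJ(s)}y(0)$. Summation gives
\[
TJ(s)\geq TJ(s_*)+\sum_i\int_0^{\tau_i}\bar a\,dt-N\int_0^\tau\bar a\,dt.
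\]
Since $\bar a$ is nondecreasing, its primitive is convex. Jensen's inequality completes the proof.
\end{proof}

\section{Problem with a prescribed exposure}

In Problem ($P$) the regular regimen has the largest exposure $\int_0^Ts\,dt$. We now compare regimens with the same mean concentration.

\begin{theorem}
Let conditions (i)--(iii) hold with $\gamma=1$, and let $s$ be admissible. Suppose that either

\emph{(a)} $\tau_i\geq\tau>0$ for all $i$, or

\emph{(b)} condition (iv) holds and $\tau=T/N$.

\noindent Let $\hat s$ be the $\tau$-periodic concentration that equals $\hat s(0)e^{-M_0t}$ on $[0,\tau)$ and has the same mean as $s$. Then $s_-\leq\hat s\leq s_+$ and $J(s)\geq J(\hat s)$, where $J(\hat s)$ is computed over one period. No bound on $M_0\tau$ is required.
\end{theorem}
\begin{proof}
Apply the construction of Section 3 to $a=d(\hat s)$, once $\hat s\leq s_+$ is known.

(a) Put $\tilde s(\theta)=\sum_i(\tau_i/T)\,s(t_i+\tau_i\theta/\tau)$ for $0\leq\theta<\tau$. This function has the same mean as $\hat s$, and $\tilde s/\hat s$ is nonincreasing. Hence $\hat s(0)\leq\tilde s(0)\leq s_+$ and $\hat s(\tau-)\geq\tilde s(\tau-)\geq s_-$.

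Pass to \eqref{ode} and put $m=\rho\cdot d'(\hat s)$. If $0<|\theta'|\leq1$, then \eqref{basic} and convexity give
\[
S'\geq E(\theta)-2K(\theta)+(s(t)-\hat s(\theta))m(\theta).
\]
With the clock $\theta=\tau(t-t_i)/\tau_i$ on $[t_i,t_{i+1})$, this yields
\[
J(s)\geq J(\hat s)+\frac1\tau\int_0^\tau(\tilde s-\hat s)m\,d\theta.
\]
For the regimen $\hat s$ itself and the clock $\theta=t+h$ modulo $\tau$, it yields
\[
\int_0^\tau\big(\hat s(\theta-h)-\hat s(\theta)\big)m(\theta)\,d\theta\leq0,\qquad0\leq h\leq\tau.
\]
Neither integral changes when a constant is added to $m$, so let $\int_0^\tau\hat sm=0$. The last integral then equals $e^{M_0h}(e^{-M_0\tau}-1)\int_0^h\hat sm$. Therefore $\int_0^h\hat sm\geq0$ for all $h$. As $\tilde s/\hat s$ is nonincreasing, integration by parts gives $\int_0^\tau\tilde sm\geq0$.

(b) The bounds on $\hat s$ follow from Jensen's inequality and
\[
s_-\sum_i(e^{M_0\tau_i}-1)\leq M_0\int_0^Ts\,dt\leq s_+\sum_i(1-e^{-M_0\tau_i}).
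\]
Each piece of $s$ is a translate of the restriction of $\sigma(t)=\min(s_+,\hat s(0)e^{-M_0t})$ to an interval $[\alpha_i,\beta_i]$. Apply Lemma 4 with $a=d(\sigma)$. Then $\bar a=\Phi(\sigma)$ with $\Phi$ convex. Let $\ell$ be the affine function that agrees with $\Phi$ at $\sigma(0)$ and $\sigma(\tau)$. The function $(\Phi-\ell)(\sigma(t))$ is nonpositive on $[0,\tau]$ and nonnegative elsewhere. Its integral over $[\alpha_i,\beta_i]$ is thus at least its integral over $[0,\tau]$. Since $\int_0^T\ell(s)=\int_0^T\ell(\hat s)$, summing \eqref{two} over $i$ proves the claim.
\end{proof}

\section{Tumor size and a nonlinear reaction term}

In this section we assume that $e^{-tA}$ improves positivity. This holds if $n=1$, or if the species cannot be split into two groups with no transitions between them. The next lemma is a simple substitute for the exponential separation estimates known for scalar equations \cite{HPS}.

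\begin{lemma}
Let conditions (i),\,(ii) hold and $0\leq y_0\neq0$. There is $c>0$, independent of $T$ and of the regimen $s\leq s_+$, such that $\|y(T)\|\geq c\|U_s\|\geq ce^{TJ(s)}$.
\end{lemma}
\begin{proof}
Let $|d_j|\leq D$, and let $U(t,t')$ be the propagator from $t'$ to $t$. It lies between $e^{\mp D(t-t')}e^{-(t-t')A}$. The functions $z_k=e^{-kA}y_0$, $k\geq1$, and their limit $z_\infty$ are strictly positive and form a compact set. Since $e^{-A}$ is compact, Dini's theorem gives $C$ such that
\[
\|(e^{-A}z-Cz_k)^+\|\leq\tfrac12e^{-2D}\qquad\text{for }\|z\|\leq1,\ k\geq1.
\]
Also $z_k\leq e^{Dk}y(k)$. For $m_k=e^{-Dk}\|U(T,k)\|$ and $k+1\leq T$ it follows that
\[
m_k\leq Ce^{2D}\|y(T)\|+\tfrac12m_{k+1}.
\]
For $k=\lfloor T\rfloor$ we have $m_k\leq e^{2D-DT}\leq e^{2D}\|y(T)\|/\|z_\infty\|$. Iteration bounds $m_0=\|U_s\|$ as claimed.
\end{proof}

To describe competition, add $-\psi_j(x,y)y_j$ to the right-hand side of \eqref{pde}. Here $\psi_j$ is measurable in $x$, uniformly Lipschitz in $y$, and $0\leq\psi_j\leq C_0|y|$ for $y\geq0$. Logistic terms are included. Solutions with bounded nonnegative data are global, because the linear system dominates them.

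\begin{theorem}
Let the assumptions of Theorem 1 or of Theorem 2 hold for a given $\tau$, let $e^{-tA}$ improve positivity, and let $y_0\geq0$ be bounded and nonzero.

\emph{(a)} In the linear model, let $y_*$ correspond to $s_*$. Every regimen with $N$ doses in time $T=N\tau$ and $s\leq s_+$ satisfies $\|y(T)\|\geq c\|y_*(T)\|$, where $c>0$ depends neither on $N$ nor on the regimen.

\emph{(b)} In the nonlinear model, if $\Lambda_*(\tau)<0$, the regular regimen drives $\|y(t)\|_\infty$ to zero exponentially. If $\Lambda_*(\tau)>0$, every infinite regimen with $s\leq s_+$ and $\limsup t_N/N\geq\tau$ satisfies
\[
\limsup_{t\to\infty}\|y(t)\|_\infty\geq\Lambda_*(\tau)/C_0.
\]
\end{theorem}
\begin{proof}
The propagator over one regular period is compact and improves positivity. Its spectral radius is therefore a simple, strictly dominant eigenvalue, and $\|y_*(t)\|\leq Ce^{t\Lambda_*(\tau)}$. Together with Lemma 5 and Theorem 1 or 2, this proves (a). The first part of (b) follows by comparison and the $L^2$--$L^\infty$ smoothing of $e^{-tA}$.

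For the second part, suppose that $C_0\|y(t)\|_\infty\leq\Lambda'<\Lambda_*(\tau)$ for $t\geq t_k$. Note that $y(t_k)\neq0$, since $\psi$ is bounded along the solution on $(0,t_k)$. Put $T=t_N-t_k$. After inserting zero doses, we may assume that $[t_k,t_N)$ contains $N'=\max(N-k,\lceil T/\tau\rceil)$ doses. Then $\tau'=T/N'\leq\tau$, and $\tau'\to\tau$ along a subsequence. Comparison, Lemma 5 and Theorem 1 or 2 give
\[
\|y(t_N)\|\geq c\exp\big(T(\Lambda_*(\tau')-\Lambda')\big).
\]
The function $\Lambda_*$ is continuous, because the compact propagator depends continuously in norm on $\tau>0$. So the right-hand side is unbounded, which is a contradiction.
\end{proof}

\section{Example with three species}

We show that condition \eqref{half} cannot be omitted from Theorem 1, and that Theorem 2 does not extend to three species.

\begin{theorem}
Let $s_-=0$ and $N=2$. For every sufficiently large value of $M_0\tau$ there is a model with three species, constant coefficients, a common diffusion coefficient and linear kill rates that satisfies (i)--(iii) and for which $s_*$ does not solve Problem ($P$).
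\end{theorem}
\begin{proof}
By rescaling time, it suffices to treat one value of $M_0$ and all large $\tau$. A common diffusion coefficient only shifts $J$ by a constant. So we consider \eqref{ode} with
\[
B=\begin{pmatrix}-3&1&2\\1&-2&1\\2&1&-3\end{pmatrix},\qquad d_j(s)=\frac{M_0s}{s_+}\ln q_j.
\]
Here $q_1=1/4$, $q_3=3/4$, and $q_2$ will be chosen near $1/2$. The eigenvalues of $B$ are $0,-3,-5$. The first two have the eigenvectors $\phi_1=(1,1,1)^\top/\sqrt3$ and $\phi_2=(1,-2,1)^\top/\sqrt6$.

Let $U(t)$ be the propagator for $s=s_+u$, where $u=e^{-M_0t}$, and let $Q=\diag(q_j)$. The matrix $Y=e^{-tB}Q^uU$ satisfies
\[
Y'=e^{-tB}(Q^uBQ^{-u}-B)e^{tB}\,Y,\qquad Y(0)=Q.
\]
The coefficient matrix is $O(e^{(5-M_0)t})$. For $M_0\geq10$ the limit $Z=Y(\infty)$ therefore exists, depends continuously on $q_2$, and
\begin{equation}\label{U}
U(t)=\big(\phi_1\phi_1^\top+e^{-3t}\phi_2\phi_2^\top\big)Z+O(e^{-5t}).
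\end{equation}
As $M_0\to\infty$, uniformly for $q_2$ near $1/2$,
\[
Z=Q+\frac1{M_0}\int_0^1(Q^uBQ^{1-u}-BQ)\frac{du}u+O(M_0^{-2}).
\]
Hence $Z_{jl}-Z_{lj}=M_0^{-1}B_{jl}(q_j-q_l)\,\nu(\ln(q_j/q_l))+O(M_0^{-2})$, where
\[
\nu(w)=\int_0^1\Big(1-\frac{\sinh((1/2-u)w)}{\sinh(w/2)}\Big)\frac{du}u.
\]
For $0<u<1/2$ the quotient of hyperbolic sines strictly decreases in $|w|$. Pairing $u$ with $1-u$ shows that the even function $\nu$ strictly increases in $|w|$.

Put $z_{kl}=\phi_k^\top Z\phi_l$. Then $z_{12}+z_{21}=\frac{\sqrt2}3(1-2q_2)+O(M_0^{-1})$. For large $M_0$ this sum vanishes at some $q_2=1/2+O(M_0^{-1})$. For this choice,
\[
z_{12}-z_{21}=\frac{\nu(\ln2)-\nu(\ln(3/2))}{4\sqrt2\,M_0}+O(M_0^{-2})>0.
\]
Fix such $M_0$ and $q_2$. Then $z_{12}z_{21}<0$ and $z_{11}>0$. By \eqref{U} and first-order perturbation of a simple eigenvalue, as $\tau\to\infty$,
\[
r\big(U(\tau+h)U(\tau-h)\big)=z_{11}^2+2z_{12}z_{21}e^{-3\tau}\cosh3h+O(e^{-5\tau})
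\]
for each fixed $h$. For large $\tau$, the value at $h=1$ is smaller than the value at $h=0$.
\end{proof}

After a suitable constant is added to all $d_j$, the tumor in this example grows under the regular regimen and decays when the two unequal intervals alternate.

\section{Conclusion}

The dose timing problem has been solved for tumors with symmetric transitions and nondecreasing concave kill rates, provided the mean interval does not exceed one half-life. An optimal regimen restores the maximal permitted concentration at equal intervals, and it can be chosen without knowing the coefficients of the tumor. For a Hill coefficient $\gamma\geq1$, the same holds up to $1/\gamma$ half-lives.

Two questions remain open. By Theorems 1 and 5, the best constant in \eqref{half} is finite and at least $\ln2$, but its value has not been determined. It is also not known whether a half-life rule holds for a prescribed exposure without the assumptions (a) or (b) of Theorem 3.

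\end{document}
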